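# A Computational Foundation for Dolev–Yao Knowledge from Subexponential Obfuscation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern, van der Meyden, and Pucella model computationally bounded agents as unbounded reasoners who are uncertain which term a string represents. We ask when an actual cryptosystem makes such a model accurate. Given subexponentially secure indistinguishability obfuscation and one-way functions, we construct one for *every* equational theory with a polynomial-time word problem. It uses a trusted setup, and each message carries a public bound on its size, subject to a limit fixed at setup. Protocols may have any polynomial number of sessions, key cycles, dishonest keys, and adaptive disclosure of keys. An efficient active adversary can produce only symbolic executions, and cannot tell two executions apart unless a Dolev–Yao adversary can. Conversely, such an implementation of one particular theory implies both assumptions. It follows that, for Dolev–Yao agents using our implementation, the indistinguishability relation of the string semantics is computational indistinguishability. For protocols that toss coins, probabilities are also preserved if the amount of communication is bounded at setup. Without such a bound, no implementation of symmetric encryption preserves them.

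## 1 Introduction

Since the work of Dolev and Yao [14] and of Burrows, Abadi, and Needham [11], security protocols have been analyzed by pretending that messages are terms, and that the only way to learn from them is to apply a few given operations. Halpern, van der Meyden, and Pucella [17] (HMP from now on) gave an epistemic account of this pretence. Their agents exchange strings and have unlimited powers of reasoning, but are uncertain which term a string represents. The encoding varies from run to run, so some runs are mathematically impossible.

This uncertainty is meant to stand in for computational limits, but HMP do not show that it does. What an adversary can compute is left to a primitive predicate, $\mathsf{extract}$, and they identify this as a significant remaining problem. Is there a cryptosystem, with public algorithms and no impossible runs, under which bounded agents know what the model says they know?

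Theorems of *computational soundness* give partial answers. They treat a few primitives at a time, and most restrict the protocol, for instance by forbidding key cycles or the disclosure of a key that has been used. As far as we know, no earlier result provides a sound implementation of an arbitrary theory, even against an eavesdropper.

In this paper we treat all theories with a polynomial-time word problem at once, and identify the assumption that this requires.

- Every such theory has an implementation that is sound against active adversaries, with subexponential security, if and only if subexponentially secure indistinguishability obfuscation and one-way functions exist (Theorem 1). Soundness covers both what the adversary can do and what it can distinguish. The implementation does not depend on the protocol or the number of sessions.
- Under a sound implementation, two points of a system of Dolev–Yao agents are indistinguishable in the string semantics exactly when the real local states are computationally indistinguishable (Theorem 4). This gives nested knowledge a computational meaning.
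- If the protocol tosses coins and its communication is bounded at setup, every efficient adversary is statistically close to a Dolev–Yao adversary (Theorem 6). No implementation can dispense with the bound in general (Proposition 7).

The implementation has three limitations. It needs a trusted setup. Each message has a public *weight*, which bounds its size and may not exceed a limit fixed at setup. Finally, corrupting an agent reveals its keys, nonces, and other messages, but not the coins used inside the implementation.

In the construction, a string is an encrypted record of how a message was built, and an obfuscated program extends and compares such records. The difficulty is in the proof. Obfuscation only hides the difference between programs that agree on all inputs, and the program is far too small to contain a description of the execution. We therefore place two executions side by side in the *messages*, and move the program from one to the other, one comparison at a time. If a comparison separates two executions that no Dolev–Yao adversary can separate, it must involve an ingredient that was never sent. The program can be made to reject that single ingredient, however long the execution is.

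## 2 A Model of Security Protocols

### 2.1 Syntax

Terms are built from an infinite set of *names* (keys, nonces, and encryption randomness) using a finite signature $\Sigma$. A *theory* is a congruence $\equiv$ on terms that is invariant under permutations of the names and decidable in polynomial time, with terms written as trees. The usual theories of pairing, encryption, signatures, and hashing qualify, as do exclusive-or and Diffie–Hellman exponentiation. We do not assume that deducibility is decidable.

Fix a bound $B$. A *protocol* stands for all the honest agents together. It is a deterministic program that may compute as it likes on bits, but handles messages only through write-once registers. Each register has a *weight*, an integer at most $B$ that bounds the size of its term. The commands are as follows.

- $x:=\mathsf{new}$ creates a name, of weight 1.
- $x:=f(x_1,x_2,\dots)$ applies $f\in\Sigma$. The weight is one more than the sum of the weights of the arguments.
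- $x:=\mathsf{seal}(x',w)$ copies a message and gives it a strictly larger weight $w$.
- $\mathsf{test}(x,x')$ asks whether two messages are equivalent.
- $\mathsf{send}(x,w)$ seals $x$ at weight $w$ and gives the result to the adversary.
- $x:=\mathsf{receive}$ takes a message from the adversary. The protocol learns its weight, or that it was junk.
- $\mathsf{write}$ and $\mathsf{read}$ exchange a bit with the adversary.

The protocol always knows the weights, and we assume that it respects these rules. Coin tosses are treated as a fixed part of the program until Section 4. The *size* of a protocol or adversary is the size of a circuit that carries out its whole computation.

Nothing restricts the use of keys. The adversary can schedule sessions and demand the contents of registers through the bits that the protocol reads.

### 2.2 Semantics

In a *symbolic execution*, registers hold terms. The $k$th $\mathsf{new}$ returns the *secret* name $n_k$. There are also infinitely many *public* names, which belong to the adversary. The $k$th message sent is given a *handle* $h_k$.

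A *recipe* is a term over $\Sigma$, the public names, and the handles available so far. Its *value* is obtained by replacing the handles by the terms sent. Its *cost* is its number of nodes, where a handle counts for the weight at which it was sent. We consider only recipes of cost at most $B$.

The adversary answers each request with a *move*. For a $\mathsf{read}$, the move is a bit. For a $\mathsf{receive}$, it is either "junk" or a pair $(R,w)$ with $\mathrm{cost}(R)\le w\le B$, which supplies the value of the recipe $R$ at weight $w$. A *play* is a finite sequence of moves, with public names numbered in order of first use.

The adversary's *view* has two parts:

- the visible events so far, that is, the requests, the moves, the bits written, and the weights of the messages sent;
- the set of pairs of recipes that have equivalent values.

The second part corresponds to static equivalence [1], restricted to cost $B$. A *Dolev–Yao adversary* is any function from views to moves, possibly randomized and inefficient. A nonempty play is *blind* for protocols $P_0$ and $P_1$ if it is legal against both, and the adversary has the same view in the two executions when it makes the last move.

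Weights do not occur in the usual symbolic models. If the weights that a protocol declares and accepts depend only on visible events, such as the step number, then they tell the adversary nothing and merely limit its options.

An *implementation* of a theory consists of polynomial-time algorithms $\mathsf{Setup}$, $\mathsf{New}$, and $\mathsf{Seal}$, which are randomized, and $\mathsf{Apply}_f$, $\mathsf{Test}$, and $\mathsf{Weight}$, which are deterministic. $\mathsf{Setup}(1^\kappa,1^B)$ produces public parameters $pp$, which the other algorithms use.

We require *correctness*. Consider at most $2^\kappa$ calls, each applied to results of earlier ones and respecting the weight rules. Then $\mathsf{Test}$ and $\mathsf{Weight}$ must give the symbolic answers except with probability $2^{-\kappa}$, and with certainty if $\mathsf{New}$ is called at most once.

In a *real execution*, registers hold strings and the commands are carried out by these algorithms. The adversary is an arbitrary circuit. It is given $pp$ and everything sent or written, and may deliver any strings.

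## 3 Implementing a Theory

### 3.1 Definition of Soundness

A *reading* is a rule that translates each string delivered by the adversary into a move, or fails. It may use the execution so far, together with the coins of $\mathsf{Setup}$ and of the protocol's calls. Bits are read as themselves.

An implementation is *sound* if there is a reading such that the following hold for all sufficiently large $\kappa$, all $B$, and all protocols and adversaries of size at most $2^\kappa$.

**S1.** Except with probability $2^{-\kappa}$, the reading does not fail, and the protocol issues the same commands and gets the same answers as in the symbolic execution determined by the play that is read. If the adversary is itself a protocol run with $pp$, the same holds for the adversary, and the play that is read is the one it makes symbolically.

**S2.** Let $\mathcal X$ be a set of plays that are blind for $P_0$ and $P_1$, recognized by a circuit of size $2^\kappa$. The probability that an initial segment of the play read lies in $\mathcal X$ differs by at most $2^{-\kappa}$ between the real executions of $P_0$ and $P_1$.

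S1 transfers every property that holds of all symbolic executions, such as authentication. S2 transfers indistinguishability. For example, suppose that $P_0$ and $P_1$ have polynomial size, end by reading a guess, and give the same views under all plays. Taking $\mathcal X$ to be the complete plays that end in 1 shows that a real adversary has advantage at most $3\cdot2^{-\kappa}$. S2 also applies when the protocols can be distinguished along *other* plays, so it speaks of what the adversary knows at a particular point.

We say that a primitive is run at *level* $\lambda$ if it takes time polynomial in $\lambda$ and its input length, and no circuit of size $2^\lambda$ breaks it with advantage more than $2^{-\lambda}$. After rescaling the security parameter, *subexponential security* means that all sufficiently large levels are available.

An *indistinguishability obfuscator* $i\mathcal O$ maps a circuit to a circuit computing the same function, in such a way that obfuscations of equivalent circuits of equal size are indistinguishable. Jain, Lin, and Sahai [19] construct a subexponentially secure one from the subexponential hardness of well-studied problems.

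**Theorem 1.** *The following are equivalent.*

*(a) Subexponentially secure indistinguishability obfuscation and subexponentially secure one-way functions exist.*

*(b) Every theory with a polynomial-time word problem has a sound implementation, with setup and bounded public weights as in Section 2.*

*(c) The particular theory $T_*$ of Section 3.4 has such an implementation.*

That (b) implies (c) is immediate. We first prove that (a) implies (b).

### 3.2 An Implementation by Obfuscation

Subexponentially secure one-way functions give length-doubling pseudorandom generators and *puncturable* pseudorandom functions at every large level [15, 18, 23]. The latter have the following property. For any set of at most two inputs, chosen independently of the key, there is a punctured key that evaluates the function outside the set. Given this key, the values on the set are indistinguishable from independent uniform strings.

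Let $d$ be a large constant, and put $Q=2^\kappa$ and $\lambda_0=d(\kappa+B)$. Let $G$ be a length-doubling generator at level $\lambda_0$, with seeds of at least $\lambda_0$ bits and outputs of $\nu$ bits. We use $\nu$-bit strings as names. *Expressions* are given by the grammar

$$e::= y \mid f(e_1,e_2,\dots)\mid \mathsf{seal}(e,w,y)\mid \mathsf{fork}(t_0,t_1,w,y),$$

where $y\in\{0,1\}^\nu$.

Names and function applications are weighted as in Section 2.1. A seal or fork has weight $w$ and *label* $y$. In a seal, $e$ must have weight less than $w$, and is the only immediate subexpression. In a fork, $t_0$ and $t_1$ are terms of size at most $w$. A fork has *no* proper subexpressions. Forks are used only in the proof.

We admit only expressions of weight at most $B$. These have at most $3B$ symbols, so we may identify them with certain $\ell$-bit strings, where $\lambda_0\le\ell\le\mathrm{poly}(\kappa,B)$.

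For $b\in\{0,1\}$, let $\mathrm{val}_b(e)$ be the term obtained by erasing the seals in $e$ and replacing each fork by its component $t_b$. Let $\theta_b(e,e')$ be the truth value of $\mathrm{val}_b(e)\equiv\mathrm{val}_b(e')$.

All the remaining primitives run at level $\lambda=d\ell$. Choose puncturable functions $F_1:\{0,1\}^\ell\to\{0,1\}^{2\lambda}$ and $F_2:\{0,1\}^{2\lambda}\to\{0,1\}^\ell$. Following Waters [26], define

$$E(m)=\bigl(F_1(m),\ F_2(F_1(m))\oplus m\bigr).$$

The decoder $D(a,\beta)$ computes $m=\beta\oplus F_2(a)$, and returns $m$ if $F_1(m)=a$ and $\bot$ otherwise. Thus $D(\gamma)=m$ if and only if $\gamma=E(m)$. Let $C$ be a circuit that computes both $E$ and $D$. Below, these two functions are always evaluated by means of a fixed obfuscation $i\mathcal O(C)$.

Let $H$ be a length-doubling generator with seeds of at least $\lambda$ bits, and let $F_3$ be a puncturable function whose outputs are seeds for $H$. The string that represents $e$ is

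$$[e]=\bigl(E(e),\ F_3(E(e))\bigr).$$

Define $\mathsf{open}(\gamma,\tau)$ to be $D(\gamma)$ if this is an expression and $H(\tau)=H(F_3(\gamma))$, and $\bot$ otherwise. For a set $Z$ of expressions, $\mathsf{open}_Z$ is the same, except that it also returns $\bot$ if the result has a subexpression in $Z$.

The program $\Pi[\theta,Z]$ applies $\mathsf{open}_Z$ to its string arguments, obtaining expressions $e,e_1,e_2,\dots$, and answers as follows.

| Query | Answer |
|---|---|
| new name, with seed $r$ | $[G(r)]$ |
| apply $f$ | $[f(e_1,e_2,\dots)]$ |
| seal at weight $w$, with seed $r$ | $[\mathsf{seal}(e,w,G(r))]$ |
| weight | the weight of $e$ |
| test | $\theta(e_1,e_2)$ |

It returns $\bot$ if an argument does not open or a weight rule is broken.

Let $\mathit{Fk}$ be the set of forks. $\mathsf{Setup}$ outputs

$$pp=i\mathcal O(\Pi[\theta_0,\mathit{Fk}]).$$

The other algorithms run $pp$, with uniformly chosen seeds. Both $C$ and $\Pi$ are padded to the size of the largest circuit that takes their place in the proof. All these sizes are polynomial in $\lambda$, and the inner circuits do not depend on the outer ones.

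The answers are correct whenever the names $G(r)$ are distinct. By the security of $G$, there is a repetition among $O(Q)$ independent outputs with probability $O(\delta)$, where $\delta=Q^22^{-\lambda_0}$. So the implementation is correct when $d$ is large.

### 3.3 Evaluating the Implementation

Call an algorithm *feasible* if it has size at most $2^{\lambda_0}$. All the experiments below have size $Q^{O(1)}\mathrm{poly}(\lambda)$, and so are feasible when $d$ is large.

Call a quantity *tiny* if it is at most $2^{O(\ell)-\lambda}$, with an implied constant independent of $d$. A sum of $2^{O(\ell)}$ tiny quantities is tiny, and we nest such sums only a bounded number of times.

The first lemma says that the meanings of strings can be exchanged without anyone noticing.

**Lemma 2.** *Let $\Gamma$ be an involution of $\{0,1\}^\ell$ whose circuit fits the padding, and let $C_\Gamma$ compute $E\circ\Gamma$ and $\Gamma\circ D$, where $\Gamma(\bot)=\bot$. A feasible algorithm distinguishes $i\mathcal O(C)$ from $i\mathcal O(C_\Gamma)$ with only tiny advantage.*

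*Proof.* Regard strings as integers. Let $\Gamma_k(m)$ be $\Gamma(m)$ if $\min(m,\Gamma(m))<k$, and $m$ otherwise. Then $\Gamma_0$ is the identity and $\Gamma_{2^\ell}=\Gamma$. It suffices to compare $\Gamma_k$ with $\Gamma_{k+1}$.

If these differ, they differ by a transposition $\pi=(m_0\ m_1)$ that commutes with $\Gamma_k$. Passing from one circuit to the next then amounts to replacing $E,D$ by $E\circ\pi,\ \pi\circ D$.

By puncturing at two points, $F_1$ has a collision at any given pair with probability at most $2\cdot2^{-\lambda}$. So it is injective except with tiny probability.

Write $\gamma_b=(a_b,\beta_b)=E(m_b)$. Define $E'$ and $D'$ using $F_1$ punctured at $\{m_0,m_1\}$, $F_2$ punctured at $\{a_0,a_1\}$, and a table containing $\gamma_0$ and $\gamma_1$. They set $E'(m_b)=\gamma_b$ and $D'(\gamma_b)=m_b$. On other inputs they proceed as $E$ and $D$ do, returning $\bot$ if they need a punctured value.

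When $F_1$ is injective, these circuits are equivalent to $E$ and $D$. Indeed, outside the table $E'$ never needs a punctured value, and $D'$ needs one only on inputs that fail the final check of $D$. Interchanging $\gamma_0$ and $\gamma_1$ in the table gives circuits equivalent to $E\circ\pi$ and $\pi\circ D$. By the security of $i\mathcal O$, it remains to show that this interchange is undetectable.

By the security of $F_1$, we may replace $a_0,a_1$ by uniform strings. These are distinct except with tiny probability, so by the security of $F_2$ we may then replace $\beta_0,\beta_1$ by uniform strings. Now $\gamma_0$ and $\gamma_1$ are independent and uniform, and everything outside the table depends on them only through the set $\{a_0,a_1\}$. The interchange therefore leaves the distribution unchanged. ∎

Call an expression *unbuildable* if it is a fork, a name outside the range of $G$, or a seal whose label is outside the range of $G$. The program never answers with the string of an unbuildable expression. The second lemma says that it can also be made to refuse such expressions, provided nobody else supplies them.

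**Lemma 3.** *Let $Z$ be either $\mathit{Fk}$ or a set consisting of one unbuildable expression, and let $\theta$ fit the padding. Suppose that a feasible algorithm is given $i\mathcal O(\Pi[\theta,Z'])$, an oracle for $\mathsf{open}_{Z'}$, and an oracle that returns $[e]$ for any $e$ with no subexpression in $Z$. Then it distinguishes $Z'=\emptyset$ from $Z'=Z$ with only tiny advantage.*

*Proof.* Order the expressions that have a subexpression in $Z$, first by weight and then lexicographically. We make the program and the opening oracle reject them one at a time. At each stage the rejected set is described by a threshold, so the program stays small.

Suppose that $e$ is next. At this stage the program never outputs $[e]$. If $e\in Z$, this is because $e$ is unbuildable. Otherwise, some immediate subexpression of $e$ has a subexpression in $Z$; being lighter, it is already rejected. The encoding oracle does not output $[e]$ either.

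Put $\gamma=E(e)$. Since $E$ is injective, the value $F_3(\gamma)$ is needed only through $\eta=H(F_3(\gamma))$, in the check made when opening. We may therefore obfuscate an equivalent program that contains $\eta$ and a key punctured at $\gamma$. Both oracles can be run from the same data.

By the security of $F_3$ and then of $H$, we may replace $\eta$ by a uniform string. Except with tiny probability, this string is outside the range of $H$, and then no string opens to $e$. The program and the oracles are now equivalent to those of the next stage, and one more use of $i\mathcal O$ completes the step. There are at most $2^\ell$ steps. ∎

We now define the reading. Suppose that the protocol's seeds are drawn in advance. They determine the secret names $n_1,\dots,n_Q$ and the labels $y_1,\dots,y_Q$, where $y_k$ is used by the $k$th $\mathsf{send}$. Seals that the protocol makes for its own use have separate seeds.

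An expression is *marked* if it is a fork, one of the $n_k$, or a seal labelled by one of the $y_k$. It is *issued* if it is the expression of a message sent so far.

A string $s$ is read as junk if $\mathsf{open}_{\mathit{Fk}}(s)=\bot$. If it opens to $e$, it is read as $(R,w)$, where $w$ is the weight of $e$ and $R$ is computed from the root down:

1. The $k$th issued expression becomes $h_k$.
2. At any other marked expression, the reading fails.
3. An unmarked name becomes a public name, an unmarked seal is skipped, and a function symbol is kept and its arguments are read.

A straightforward induction gives the following fact.

$(*)$ If $e$ is read as $R$, then $\mathrm{cost}(R)$ is at most the weight of $e$. Moreover, for each $b$, the term $\mathrm{val}_b(e)$ is obtained from $R$ by replacing each $h_k$ with $\mathrm{val}_b$ of the $k$th issued expression.

*Proof that (a) implies (b).* Except with probability $O(\delta)$, the $n_k$ and $y_k$ are all distinct. In that case, by $(*)$ and the invariance of $\equiv$ under renaming, the real execution agrees with the symbolic one until the reading fails.

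If the adversary is a protocol, its own names and labels are also distinct from these and from each other, except with probability $O(\delta)$. Every node that it builds is then unmarked, so its strings are read as the recipes that it used. Thus for S1 it remains only to bound the probability of failure.

Fix $P_0$, $P_1$, $\mathcal X$, and an adversary. For $b\in\{0,1\}$ and $0\le j\le Q$, define $\mathrm{Game}(b,j)$ as follows.

- The adversary is given $i\mathcal O(\Pi[\theta_b,\emptyset])$. Its strings are decoded by $\mathsf{open}$ and read by the rules above.
- The game runs both protocols symbolically on the moves read. It also keeps the expression in each register of $P_b$.
- Suppose that the protocols send their $k$th messages, with terms $t_0,t_1$ and weight $w$, and that the register of $P_b$ holds $e$. Put
$$u_k=\mathsf{seal}(e,w,y_k),\qquad u'_k=\mathsf{fork}(t_0,t_1,w,y_k).$$
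The game issues $u_k$ if $k\le j$, and $u'_k$ otherwise.
- The game stops with *fail* as soon as a reading fails. It stops with *accept* as soon as the play is in $\mathcal X$. It stops with *reject* as soon as a protocol halts or the next visible events of the two protocols differ.

By $(*)$, applying $\mathrm{val}_b$ to the expression in a register of $P_b$ gives its symbolic term. In particular, $\mathrm{val}_b(u_k)=\mathrm{val}_b(u'_k)$.

**Step 1: from the real execution of $P_b$ to $\mathrm{Game}(b,Q)$.** Stop the real execution by the same rules. Since the plays in $\mathcal X$ are blind, it cannot reject on the way to one of them. So its probability of accepting is within $O(\delta)$ of the probability in S2.

By encoding expressions directly, we can run this experiment from the $n_k$ and $y_k$ without knowing their seeds. At a cost of $O(\delta)$, we may therefore replace these strings by uniform ones, and assume that they are distinct and outside the range of $G$. Fix any such choice. *From now on, every marked expression is unbuildable.*

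The programs $\Pi[\theta_0,\mathit{Fk}]$ and $\Pi[\theta_b,\mathit{Fk}]$ are equivalent, so we may use the latter. It remains to replace $\mathit{Fk}$ by $\emptyset$, both in the program and in the game's decoding. In neither case does the game encode an expression containing a fork: by induction the issued expressions contain none, so delivering one cannot put it in a register. Lemma 3, with $Z=\mathit{Fk}$, shows that the replacement has only a tiny effect.

**Step 2: from $\mathrm{Game}(b,j)$ to $\mathrm{Game}(b,j-1)$.** These games agree until the $j$th send. There are at most $2^{2\ell}$ possibilities for $(u_j,u'_j)$. So it suffices to fix one such pair $(u,u')$ and compare the two games, declaring the outcome void unless the $j$th send occurs with this pair. Here $u$ is a seal and $u'$ is a fork, both have label $y_j$ and the same weight $w$, and $\mathrm{val}_b(u)=\mathrm{val}_b(u')$.

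Let $\Gamma$ exchange $u$ and $u'$. On any other expression, it keeps the root and acts recursively on the immediate subexpressions. It fixes bit strings that are not expressions.

The map $\Gamma$ preserves weight and $\mathrm{val}_b$. It is the identity below weight $w$ and a transposition at weight $w$, so by induction on weight it is an involution. It also satisfies

$$\begin{aligned}
\Gamma(G(r))&=G(r),\\
\Gamma(f(e_1,e_2,\dots))&=f(\Gamma e_1,\Gamma e_2,\dots),\\
\Gamma(\mathsf{seal}(e,w',G(r)))&=\mathsf{seal}(\Gamma e,w',G(r)).
\end{aligned}$$

The last equation holds because $y_j$ is outside the range of $G$. Consequently $\Pi[\theta_b,\emptyset]$ computes the same function whether it is built from $C$ or from $C_\Gamma$.

By Lemma 2, we may replace $C$ by $C_\Gamma$ throughout $\mathrm{Game}(b,j)$. By the security of the outer obfuscation, we may then restore $C$ in the public program alone. The resulting *twisted* game has the original public program, but encodes $e$ as $[\Gamma e]$ and decodes by $\Gamma\circ\mathsf{open}$.

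We claim that, on the same coins, the twisted game and $\mathrm{Game}(b,j-1)$ exchange the same strings and read the same moves. We show by induction that, in addition, each expression issued in the twisted game is the image under $\Gamma$ of its counterpart.

Consider a delivery. If one game decodes $e$, the other decodes $\Gamma e$. Now $\Gamma$ matches up the issued expressions, preserves the property of being marked, and commutes with the root of every unmarked expression. So the two readings agree.

Consider the $k$th send.

- Before the $j$th send, no register contains a node labelled $y_j$, since delivering one causes failure. So the registers of the two games agree, and for $k<j$ both games issue the same $u_k$, which $\Gamma$ fixes.
- For $k=j$, either both games are void, or the twisted game issues $u$ and the other issues $u'$. Both send $[u']$.
- For $k>j$, both issue the same fork $u'_k$, which $\Gamma$ fixes.

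This proves the claim. Summing over the pairs and over $j$, the outcome probabilities of $\mathrm{Game}(b,Q)$ and $\mathrm{Game}(b,0)$ differ by a tiny amount.

**Step 3: from $\mathrm{Game}(0,0)$ to $\mathrm{Game}(1,0)$.** These games issue only forks, and differ only in the test used by the public program. Order the pairs of expressions lexicographically, and consider the tests that use $\theta_1$ below a threshold and $\theta_0$ elsewhere. Two consecutive tests can differ only at one pair $(e,e')$. If $\theta_0(e,e')=\theta_1(e,e')$, the programs are equivalent and the security of $i\mathcal O$ applies. Suppose then that $\theta_0(e,e')\ne\theta_1(e,e')$.

Call a marked subexpression of $e$ or $e'$ *missing* if it has not been issued when the game stops. We claim that whenever the game accepts, something is missing. Otherwise $e$ and $e'$ could be read at that moment, giving recipes $R$ and $R'$ of cost at most $B$. By $(*)$, their values would be equivalent in the execution of one protocol but not the other. This is impossible, since the accepted play is blind.

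Fix an order on the at most $2B$ marked subexpressions of $e$ and $e'$. For each of them, say $z$, let $Y_z$ be the following experiment. It runs the game, but stops with output 0 if $z$ is about to be issued. It outputs 1 exactly if the game accepts and $z$ is the first missing subexpression. Under either of the two tests,

$$\Pr[\text{accept}]=\sum_z\Pr[Y_z=1].$$

The experiment $Y_z$ encodes only forks other than $z$, and these have no proper subexpressions. So Lemma 3 applies with $Z=\{z\}$, and we may make the program and the decoding reject every expression containing $z$. Both programs then return $\bot$ on $(e,e')$, so they are equivalent.

Thus the two values of $\Pr[Y_z=1]$ differ by a tiny amount. Summing over $z$ and over the thresholds, the same is true of the probabilities that $\mathrm{Game}(0,0)$ and $\mathrm{Game}(1,0)$ accept.

**Step 4: failure.** Take $P_0=P_1$ and $\mathcal X=\emptyset$. If $\mathrm{Game}(0,0)$ fails, then $\mathsf{open}$ has returned an expression with a marked subexpression $z$ that has not been issued.

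For fixed $z$, run the game until $z$ is about to be issued, and record whether an expression containing $z$ has been returned. With $\mathsf{open}_{\{z\}}$ this never happens, so by Lemma 3 it happens with only tiny probability. There are at most $2^\ell$ choices of $z$.

Steps 1 to 3 prove S2, and Steps 1, 2, and 4 prove S1. In each case the error is $O(\delta)$ plus a tiny quantity, which is at most $2^{-\kappa}$ when $d$ is large. ∎

### 3.4 The Need for Obfuscation

The theory $T_*$ has constants $0$ and $1$, list constructors, a free unary symbol $\mathsf{hash}$, and binary symbols $\mathsf{obf}$ and $\mathsf{run}$. Write $\ulcorner x\urcorner$ for the list of the bits of $x$. The theory is generated by the rules

$$\mathsf{run}(\mathsf{obf}(\ulcorner K\urcorner,t),\ulcorner x\urcorner)\to K(x),$$

where $K$ is a circuit with one output, $x$ is an input for it, and $t$ is any term. The rules reduce size and do not overlap, so normal forms are unique and computable in polynomial time.

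*Proof that (c) implies (a).* To obfuscate $K$ at level $\lambda$, take $\kappa$ to be a large multiple of $\lambda+|K|$, and $B$ large enough for the terms below. Run $\mathsf{Setup}$, create a name $n_1$, and output $pp$ together with a sealed string $s$ for $\mathsf{obf}(\ulcorner K\urcorner,n_1)$, at a weight that depends only on $|K|$. To evaluate at $x$, apply $\mathsf{run}$ to $s$ and $\ulcorner x\urcorner$, and test the result against $1$. Only one name is created, so the answer is always right.

Let $K_0$ and $K_1$ be equivalent circuits of equal size, and let $P_b$ send this term for $K_b$ and then read a bit. Recipes cannot mention $n_1$, so substituting the term for $h_1$ is injective on recipes. Rewriting the value of a recipe therefore corresponds to rewriting the recipe itself, with the additional rules $\mathsf{run}(h_1,\ulcorner x\urcorner)\to K_b(x)$. These rules do not depend on $b$, so the play consisting of the bit 1 is blind. By S2, the two obfuscations are indistinguishable. A circuit with several outputs is handled by making the index of the output part of the input.

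For a one-way function, take $B=3$ and map the coins of the algorithms to $(pp,s)$, where $s$ is a string for $\mathsf{hash}(n_1)$ sealed at weight 3. Consider the protocol that sends this message, receives $x$ at weight 1 and $x'$ at weight 3, and tests both $\mathsf{hash}(x)\equiv x'$ and $x'\equiv\mathsf{hash}(n_1)$.

An adversary who inverts the function can deliver the name string generated by the coins it found, followed by $s$. Correctness, applied to each of the two sequences of coins, shows that both tests succeed. Symbolically they cannot both succeed, since a recipe of cost 1 is a constant or a public name. By S1, inversion succeeds with probability at most $2^{-\kappa}$. ∎

## 4 Interpreting Knowledge and Probability

### 4.1 Knowledge

A *Dolev–Yao system* consists of finitely many agents. Each is a protocol with an initial state, which contains its inputs and coin tosses. Each has its own finite supply of names, with at least $2B$ more than it ever uses. The agents run in synchronous rounds and address their messages and bits to one another. One of them may be an adversary through whom all traffic passes.

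The tuple $\sigma$ of initial states determines the symbolic execution. We take $B$ and the size of the system to be polynomial in $\kappa$, and $\kappa$ to be large.

Agent $i$'s *record* at the point $(\sigma,m)$ consists of its initial state, the time $m$, and the bits and weights that it has exchanged in each round. A *recipe for $i$* is built from $i$'s names and the handles of the messages that it has received. We write $R^\sigma$ for its value modulo $\equiv$. Let $M$ be a finite set containing all these values, for all agents and points.

There are three candidates for $i$'s local state.

- Its *symbolic state* is its record, together with the set of pairs $(R,R')$ such that $R^\sigma=R'^\sigma$.
- Its *real state* consists of its initial state, $pp$, its coins, and all the bits and strings that it has received in a real execution. This is a random variable.
- Its *string state* is defined in the manner of HMP. An *encoding* is an injection $\iota$ from $M$ into a fixed, sufficiently large finite set of strings. A *run* is a pair $(\sigma,\iota)$, and all encodings are allowed. The string state is $i$'s record together with the function $R\mapsto\iota(R^\sigma)$.

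Including this function builds in HMP's assumption that an agent knows the results of the operations that it can perform. Since our signature is arbitrary, we let the string of every message depend on the run, whereas HMP hold keys, nonces, and pairing fixed. As usual, $\sim_i$ relates points at which $i$ has the same string state.

**Theorem 4.** *For a Dolev–Yao system run with a sound implementation, the following are equivalent.*

*(i) For some (equivalently, every) encoding $\iota$, there is an $\iota'$ with $(\sigma,\iota,m)\sim_i(\sigma',\iota',m)$.*

*(ii) Agent $i$ has the same record at $(\sigma,m)$ and $(\sigma',m)$, and some permutation $\rho$ of $M$ satisfies $\rho(R^\sigma)=R^{\sigma'}$ for all recipes $R$ for $i$.*

*(iii) Agent $i$ has the same symbolic state at the two points.*

*(iv) No circuit of size $2^{\kappa-1}$ distinguishes $i$'s real states at the two points with advantage more than $3\cdot2^{-\kappa}$.*

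*If these fail, some polynomial-size circuit distinguishes the real states with advantage at least $1-2\cdot2^{-\kappa}$.*

*Proof.* Encodings are injective, so the string state determines the symbolic state. Hence (i), for some $\iota$, implies (iii). Given (iii), the map $R^\sigma\mapsto R^{\sigma'}$ is well defined and injective, so it extends to a permutation of the finite set $M$. This gives (ii). Given (ii) and any $\iota$, the encoding $\iota'=\iota\circ\rho^{-1}$ witnesses (i).

Assume (iii). Let $P_\sigma$ be the protocol that runs all the agents other than $i$ for $m$ rounds and then reads a bit. It exchanges bits with $i$ to keep track of rounds and addresses. Agent $i$ plays the adversary, and its names are the public ones.

By (iii) and induction, $i$ gets the same answers and issues the same commands against $P_\sigma$ and $P_{\sigma'}$. So it makes the same play $\alpha$. The play $\alpha1$ is blind, since any pair of recipes can be renamed to fit within $i$'s supply of names.

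Given a distinguisher, let the adversary run $i$ and then answer with the distinguisher's verdict on $i$'s real state. By S1, the probability of the verdict 1 is within $2^{-\kappa}$ of the probability that $\alpha1$ is read. Now S2 gives (iv).

Finally, suppose that (iii) fails. Then either the records differ, or some pair of recipes has equal values at just one of the points. Agent $i$ can inspect its record, or create any names that it still lacks, evaluate the two recipes, and test them. By S1 it obtains the symbolic answer at each point except with probability $2^{-\kappa}$. ∎

To interpret probability, partition the tuples $\sigma$ into cells as HMP do, give each cell a distribution with full support, and choose $\iota$ uniformly and independently.

Consider formulas built with the Boolean connectives, the temporal operators, $K_i$, and $\Pr_i(\cdot)\ge c$, from primitive propositions that depend only on $(\sigma,m)$. One such proposition is $\mathsf{extract}_i(t)$, read as saying that $t$ is the value of a recipe for $i$.

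**Corollary 5.** *In the setting of Theorem 4, let $\varphi$ be any such formula.*

*(1) The truth of $\varphi$ at $(\sigma,\iota,m)$ does not depend on $\iota$.*

*(2) $K_i\varphi$ holds at $(\sigma,m)$ if and only if $\varphi$ holds at every $(\sigma',m)$ where $i$'s real state is computationally indistinguishable, in the sense of (iv).*

*(3) Let $p$ be the probability that $i$ assigns to $\varphi$ at time $m$. In every cell, and for every Boolean circuit $T$ of size $2^{\kappa-1}$,*
$$\bigl|\,\mathbb E\bigl[(\mathbf 1_\varphi-p)\cdot T(i\text{'s real state})\bigr]\,\bigr|\le3\cdot2^{-\kappa}.$$

*Proof.* We prove (1) by induction on $\varphi$. The case of $K_i$, and with it (2), follows from the equivalence of (i) and (iv).

For $\Pr_i$, fix a string state. The bijection $\iota\mapsto\iota\circ\rho^{-1}$ shows that all $\sigma'$ with the corresponding symbolic state have equally many encodings that produce it. The other $\sigma'$ have none. So $p$ is the conditional probability of $\varphi$ given the cell and the symbolic state. The remaining cases are immediate.

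For (3), condition on the symbolic state. Then $\mathbf 1_\varphi-p$ has mean zero and absolute value at most 1. By (iv), the acceptance probability of $T$ is within $3\cdot2^{-\kappa}$ of a constant. ∎

Thus no efficient computation on an agent's strings improves noticeably on the beliefs that the string semantics ascribes to it. This includes its beliefs about the knowledge of others, to any depth. We do not claim that the agent can efficiently *find* the recipes that justify its knowledge.

### 4.2 Subtleties in the Treatment of Probability

S1 says that a real execution is a *possible* symbolic execution. If the protocol tosses coins, a real adversary might still achieve with certainty what a Dolev–Yao adversary achieves only by luck. This cannot happen when the interaction is short compared to $\kappa$.

**Theorem 6.** *Fix a sound implementation. There is a constant $c$ such that the following holds for large $\kappa$. Let $(P_\sigma)$ be a family of protocols of size at most $2^\kappa$, each with at most $q$ communication commands, where $\kappa\ge c\,qB\log(2qB)$. For every adversary of size $2^\kappa$ there is a Dolev–Yao adversary $S$, not depending on $\sigma$, with this property: for every $\sigma$, the play read in the real execution of $P_\sigma$ and the play of $S$ against $P_\sigma$ are within statistical distance $O(q\,2^{-\kappa/2})$.*

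*Proof.* A move can be described in $O(B\log(2qB))$ bits. So for suitable $c$ there are at most $2^{\kappa/2}$ plays. Put $\varepsilon=2^{-\kappa}$, and let $p_\sigma(\alpha)$ be the probability that the play read begins with $\alpha$.

Suppose that $v$ is a view at which some member of the family makes a request, after the play $\alpha$. Fix one such member $P_{\sigma(v)}$. At $v$, let $S$ make the move $a$ with probability

$$\pi(a\mid v)=p_{\sigma(v)}(\alpha a)\big/p_{\sigma(v)}(\alpha),$$

taken to be 0 if the denominator is 0. With the remaining probability, $S$ gives up.

If $P_\sigma$ also produces $v$, then $\alpha a$ is blind for $P_\sigma$ and $P_{\sigma(v)}$, and so is $\alpha$ unless it is empty. Applying S2 to these two plays gives

$$|p_\sigma(\alpha)\,\pi(a\mid v)-p_\sigma(\alpha a)|\le2\varepsilon.$$

By induction, the probability that $S$ begins with a legal play $\alpha$ against $P_\sigma$ is within $2|\alpha|\varepsilon$ of $p_\sigma(\alpha)$. Summed over the complete plays, these errors are at most $2q\,2^{-\kappa/2}$.

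By S1, the complete plays have total real probability at least $1-\varepsilon$. Hence $S$ gives up with probability $O(q\,2^{-\kappa/2})$, and in that event it may continue arbitrarily. ∎

The bound on communication is not an artifact of the construction. The following adapts a counting argument of Nielsen [21].

**Proposition 7.** *Consider the theory with constants $0,1$ and the equation $\mathsf{dec}(\mathsf{enc}(x,k,r),k)\equiv x$. For every implementation, every polynomial $B\ge8$, and all large $\kappa$, there is a polynomial-size coin-tossing protocol that a polynomial-size adversary makes accept with probability at least $1-2^{-\kappa}$, but that no Dolev–Yao adversary makes accept with probability more than $2^{-\kappa}$.*

*Proof.* Let $N$ bound the length of the outputs of $\mathsf{Seal}$, and put $L=N+1+\kappa$. The protocol proceeds as follows.

1. It tosses coins $b_1,\dots,b_L$, creates names $k,r_1,\dots,r_L$, and sends each $\mathsf{enc}(b_j,k,r_j)$ at weight 5.
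2. It reads, as plain bits, alleged parameters $pp'$ and strings $s_1,\dots,s_L$.
3. It sends $k$ at weight 2, and reads, as plain bits, a string $s$ of length at most $N$.
4. Computing on these bits with the code of the implementation and the parameters $pp'$, it decrypts each $s_j$ with $s$ and tests the result against 1. It accepts if the answers are $b_1,\dots,b_L$.

A real adversary reports the parameters and strings that it was given, and succeeds by correctness.

Symbolically, until $k$ is sent the ciphertexts behave as distinct fresh constants, so the view does not depend on the $b_j$. The answer in step 2 is therefore independent of them. Given that answer, there are fewer than $2^{N+1}$ choices of $s$, and each is accepted for at most one sequence of coins. The probability of acceptance is at most $2^{N+1-L}=2^{-\kappa}$. ∎

So knowledge and probability behave differently. One implementation preserves what is possible and what is distinguishable for interactions of every polynomial length. No implementation can in general do the same for probabilities.

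## 5 Related Work

Abadi and Rogaway [2] proved soundness for encryption without key cycles, against an eavesdropper. Active adversaries were treated for particular primitives by Backes, Pfitzmann, and Waidner [6], among others. Comon-Lundh and Cortier [13] obtained soundness of observational equivalence for symmetric encryption, under restrictions on the use of keys.

Two lines of work are closest to Theorem 1. Backes, Malik, and Unruh [5] remove the usual restrictions on protocols for trace properties of public-key encryption, using a notion of security formulated with a programmable oracle. Baudet, Cortier, and Kremer [8] consider arbitrary equational theories against passive adversaries. They give a criterion for soundness and verify it for particular theories.

We obtain all polynomial-time theories, active adversaries, and indistinguishability together, without oracles. The price is an implementation built for the purpose, so our results say nothing about the schemes used in practice. For the same reason, they are consistent with the failures of soundness for particular interpretations found by Bana, Mohassel, and Stegers [7] and, for bitwise exclusive-or, by Unruh [25].

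The proof draws on several techniques from the study of obfuscation. Puncturing, and the use of values outside the range of a generator, come from Sahai and Waters [23]. The encoding $E$ is Waters's puncturable deterministic encryption [26]. Lemma 2 is an easier analogue, for sparse injections, of the permutable pseudorandom permutations of Shmueli and Zhandry [24]. Lemma 3 resembles the erasure argument of Bitansky, Paneth, and Rosen [9]. Carrying two plaintexts goes back to Naor and Yung [20], and forks resemble the paired terms of Blanchet, Abadi, and Fournet [10]. Goyal, Jain, and O'Neill [16] use a hybrid over inputs to obtain multi-input functional encryption for unboundedly many messages, and Step 3 follows that pattern.

Obfuscation has also been used to implement particular algebraic structures, including multilinear maps [4] and groups satisfying interactive assumptions [3]. Our setting requires the algebra to be arbitrary, and lets honest agents and the adversary build adaptively on each other's messages. The seals and the reading are what make this manageable.

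Condition (ii) of Theorem 4 has the form of the permutation semantics of Cohen and Dam [12], who relate it to static equivalence. HMP ask whether that semantics corresponds to theirs. The equivalence of (i) and (ii) gives an elementary correspondence between the accessibility relations for Dolev–Yao agents, although it does not address the quantifiers of either logic. The new content of the theorem is (iv). Pucella's survey [22] suggests that an epistemic account of concrete cryptography requires a non-normal logic. Corollary 5 shows that, for suitably implemented Dolev–Yao systems, the standard one suffices.

## 6 Conclusion

We have shown that, with a trusted setup and bounded public weights, every polynomial-time theory of messages can be soundly implemented exactly when subexponentially secure obfuscation and one-way functions exist. Under such an implementation, uncertainty about what strings represent is an accurate substitute for the computational limits of Dolev–Yao agents. It also accounts for the success probabilities of arbitrary efficient adversaries when communication is bounded at setup, and in general only then.

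Several questions remain. We do not know whether the limit $B$ can be removed, or whether polynomial hardness suffices for soundness with negligible error. We have not treated corruptions that expose the coins of the implementation. Finally, Corollary 5 omits HMP's quantifiers over strings, which their translation of the BAN operator **said** uses. Covering them seems to require an implementation in which each message has a unique string.
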